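# Maximal Rank Sum-of-Squares: The Spectral Gap and the Rayleigh Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $s$ atoms on the circle, with minimum separation $\Delta$, be observed through $N$ consecutive Fourier coefficients. Let $\mathcal A$ send a Gram matrix that annihilates the atoms to its trigonometric polynomial. Cosse's maximal rank sum-of-squares certificate rests on a lower bound for the smallest nonzero eigenvalue $\lambda$ of the normal operator $\mathcal A\tilde{\mathcal A}^*$, which he supported numerically for widely separated atoms. We ask how small $\lambda$ can be, and how much separation it needs. We prove that $\lambda\ge c/s^2$ for every configuration and every $N>s$, and that the exponent $2$ is optimal for every $N$. A bound independent of $s$ holds when $N\Delta\ge 1+\varepsilon$ and fails at $N\Delta=1$. For large separation $\lambda=2/3+O(1/(N\Delta))$, and for one atom we find the whole spectrum. As a consequence, Cosse's Gram matrix is positive semidefinite of rank $N-s$ once $\Delta\gtrsim s/N$, with no numerical hypothesis, and this separation is optimal up to a constant. The same number $\lambda$ determines the linearized rate of Cadzow's algorithm.

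## 1 Introduction

Consider the recovery of a measure $\mu=\sum_{j=1}^s\alpha_j\delta_{\tau_j}$ on $\mathbb R/\mathbb Z$ from $N>s$ consecutive Fourier coefficients by total variation minimization [3]. Recovery is certified by a trigonometric polynomial $\eta$ that equals $\operatorname{sign}\alpha_j$ at $\tau_j$ and has modulus less than one elsewhere. The semidefinite form of the problem also asks for a positive semidefinite Gram matrix of $1-|\eta|^2$. The Fejér–Riesz theorem provides one but says little about it. Cosse [5] proposed to construct one by least squares, and we start by recalling his objects.

We identify $\mathbb C^N$ with the space $\mathcal P_N$ of polynomials of degree less than $N$ in $z=e^{2\pi i\theta}$. With $\psi(z)=(1,\bar z,\dots,\bar z^{N-1})^T$ we have $f(z)=\psi(z)^*f$. A matrix $X$ is a Gram matrix of
$$\mathcal T(X)=\psi(z)^*X\psi(z)=\sum_{j,k}X_{jk}z^{j-k}.$$
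Among all Gram matrices of $p=\sum_{|l|<N}p_lz^l$, the one with the smallest Frobenius norm is the Toeplitz matrix $\tilde{\mathcal T}^*(p)$ with entries $p_{j-k}/(N-|j-k|)$. Its norm is
$$\|p\|_W=\Big(\sum_{|l|<N}\frac{|p_l|^2}{N-|l|}\Big)^{1/2}.$$

Put $z_j=e^{2\pi i\tau_j}$ and $U=[\psi(z_1),\dots,\psi(z_s)]$. Let $P$ be the orthogonal projector onto the range of $U$, and $P^\perp=I-P$. A positive semidefinite Gram matrix of a polynomial that vanishes at the atoms must satisfy $X=P^\perp XP^\perp$. This leads to the operators
$$\mathcal A(X)=\mathcal T(P^\perp XP^\perp),\qquad \tilde{\mathcal A}^*(p)=P^\perp\tilde{\mathcal T}^*(p)P^\perp ,$$
which are adjoint for the norms $\|\cdot\|_F$ and $\|\cdot\|_W$. We call the smallest nonzero eigenvalue $\lambda\in(0,1]$ of $\mathcal A\tilde{\mathcal A}^*$ the *gap*. Requiring a Gram matrix to annihilate the atoms multiplies its minimal norm by at most $\lambda^{-1/2}$, and this factor is attained.

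For $N=2n+1$, the certificate of [5] is the combination $\eta$ of the Dirichlet kernels $D_n(\theta-\tau_j)$ and their derivatives that satisfies $\eta(\tau_j)=\sigma_j$ and $\eta'(\tau_j)=0$. Here the $\sigma_j$ are given signs of modulus one. Its proposed Gram matrix is
$$G=\tfrac1NP^\perp+X_{\rm corr},\qquad X_{\rm corr}=\mathcal A^+p_{\rm err},\qquad p_{\rm err}=1-|\eta|^2-\tfrac1N\mathcal T(P^\perp). \tag{1.1}$$
Cosse argues that $\lambda\ge0.1$, and that $G\succeq0$ for separation $\Delta\gtrsim s^2/N$ up to logarithms. Both conclusions are conditional on a singular value bound for a matrix of order $10^{10}$, which was too large to check.

In [5] the gap is a technical step, studied only for separated atoms. It is, however, defined for every configuration. We ask how it depends on the atoms, and in particular whether it needs any separation at all. Throughout, $\Delta$ is the minimum distance between atoms modulo one ($\Delta=1$ if $s=1$), and
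$$\beta=N\Delta$$
is the separation in Rayleigh lengths. The letters $c,C$ denote positive absolute constants.

**Theorem 1 (arbitrary atoms).**

1. For every $N>s\ge1$ and every set of $s$ atoms, $\lambda\ge c/s^2$.
2. If $4$ divides $s$ and $N=s+2$, some set of $s$ atoms has $\lambda\le C/s^2$.
3. For every integer $k\ge0$, every $s\ge s_0(k)$ and every $N>s$, some set of at most $s$ atoms has $\lambda\le C_k\,s^{-2+1/(k+1)}\log s$. For $k=0$ the atoms lie on the grid $\frac1N\mathbb Z$.

The worst gap with at most $s$ atoms is therefore $s^{-2+o(1)}$, uniformly in $N$. The case $k=0$ shows that the gap can vanish at $\beta=1$. The next theorem shows that this is the threshold.

**Theorem 2 (separated atoms).**

1. If $\beta>1$, then $\lambda\ge c(1-1/\beta)^4$, whatever the number of atoms.
2. For every configuration, $|\lambda-\frac23|\le C/\beta$.
3. For one atom, the eigenvalues of $\mathcal A\tilde{\mathcal A}^*$ are $0$ (twice), $1$ ($N-1$ times), and
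$$1-\frac{2}{k(k+1)},\qquad 2\le k\le N-1 .$$

The values $\frac23,\frac56,\frac9{10},\frac{14}{15}$ explain the eigenvalues $0.6666$, $0.8332$, $0.8997$, $0.9332$ plotted in [5]. With the gap known, we can also find the separation that the construction (1.1) needs.

**Theorem 3 (the Gram matrix).** If $\beta\ge Cs$, then for all signs $\eta$ is well defined and
$$\tfrac1{2N}P^\perp\preceq G\preceq\tfrac3{2N}P^\perp .$$
In particular $G$ is a positive semidefinite Gram matrix of $1-|\eta|^2$ of rank $N-s$. Conversely, for every large $s$ there are $N$ and $s$ atoms with $\beta\ge s/3$ for which, with all $\sigma_j=1$, the matrix $G$ has a negative eigenvalue.

The gap has a second meaning. One step of Cadzow's algorithm [2] truncates a Toeplitz matrix to rank $s$ and then averages its diagonals. At a matrix $U\operatorname{diag}(\alpha)U^*$ of rank $s$, the truncation has derivative $X\mapsto X-P^\perp XP^\perp$. The derivative of the whole step is thus unitarily equivalent to $I-\mathcal A\tilde{\mathcal A}^*$, and off its fixed space it has norm $1-\lambda$. By Theorems 1 and 2 this rate is at most $1-c/s^2$, stays away from $1$ above the Rayleigh length, and tends to $1/3$ as $\beta\to\infty$. The first bound also holds for square Hankel matrices with damped frequencies (Section 3.4).

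We do not claim that the exponent $4$ in Theorem 2 is sharp, and we do not remove the factor $s^{o(1)}$ when $N$ is much larger than $s$. Theorem 3 concerns the specific matrix (1.1). Other positive Gram matrices exist at smaller separation [3].

### 1.1 Related work

Candès and Fernandez-Granda [3] certified recovery at a separation of a few Rayleigh lengths. Moitra [14] showed that Vandermonde conditioning has a sharp transition at one Rayleigh length. The polynomial $\eta$ above is the vanishing-derivative precertificate of Duval and Peyré [6]. The operators $\mathcal A$, $\tilde{\mathcal A}^*$ and the construction (1.1) are due to Cosse [5], whose paper is the closest to ours. Unlike the Vandermonde condition number, the gap deteriorates only polynomially below the Rayleigh length.

Local convergence of alternating projections between manifolds is governed by the angle between them [10, 1]. Andersson and Carlsson [1] state that the angle between Hankel matrices and matrices of fixed rank is positive outside a thin set. Knirsch, Petz and Plonka [9] analyze Cadzow's algorithm in rank one. These results do not estimate the angle in terms of $s$ or $\Delta$. In our notation, the squared sine of the angle is $\lambda$.

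Our proof of Theorem 1 uses truncated Toeplitz operators, introduced by Sarason [16]. The passage from the range of $P^\perp$ to a model space is a finite-dimensional case of Hitt's theorem [8], which Hartmann and Ross [7] applied to such operators. Lopatto and Rochberg [11] characterized the Hilbert–Schmidt ones. We need an explicit estimate instead, with constants independent of the model space. The estimate in Section 3.2 is a quantitative relative of a step in the proof of Rakhmanov's theorem by Máté, Nevai and Totik [12]. The difference equation in Section 5.1 is the classical one behind the discrete Chebyshev polynomials.

## 2 Proof of Theorems 1–3

### 2.1 Ansatz

Integrals and the norms $\|\cdot\|_r$ refer to normalized measure on the circle. We write $\zeta_j=\bar z_j$ and $e_j=\psi(z_j)/\sqrt N$. Let $\Pi$ be the orthogonal projector onto Toeplitz matrices. Then
$$\|\mathcal TX\|_W=\|\Pi X\|_F\le\|X\|_F,\qquad \|\mathcal TX\|_2\le\sqrt N\|X\|_F,\qquad \|\mathcal TX\|_1\le\sqrt{\operatorname{rank}X}\,\|X\|_F. \tag{2.1}$$
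The last bound follows from the singular value decomposition and $\mathcal T(fg^*)=f\bar g$.

With $h=\prod_j(z-z_j)$, the range of $P^\perp$ is $V=h\mathcal P_{N-s}$. The range $\mathcal R$ of $\mathcal A$ consists of the products $|h|^2r$, where $r$ is a trigonometric polynomial of degree less than $N-s$. Equivalently, $\mathcal R$ consists of the trigonometric polynomials of degree less than $N$ with double zeros at the atoms.

The Toeplitz matrices with $P^\perp TP^\perp=0$ form the orthogonal complement $\mathcal N$ of $\tilde{\mathcal T}^*\mathcal R$. It has dimension $2s$, and is spanned by the Toeplitz matrices whose entries at lag $l$ are $\zeta_j^l$ or $l\zeta_j^l$. For $p\in\mathcal R$ let
$$\|p\|_V=\min\{\|X\|_F:\ X=P^\perp XP^\perp,\ \mathcal TX=p\}.$$
Since $\sqrt\lambda$ is the smallest nonzero singular value of $\mathcal A$,
$$\lambda=\min_{0\ne p\in\mathcal R}\frac{\|p\|_W^2}{\|p\|_V^2}=\min_{T\text{ Toeplitz},\ T\notin\mathcal N}\frac{\|P^\perp TP^\perp\|_F^2}{\operatorname{dist}(T,\mathcal N)^2}. \tag{2.2}$$

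To bound $\lambda$ from below, we take the Toeplitz Gram matrix of $p$ and force it to annihilate the atoms. This leaves an error polynomial in $\mathcal R$. Depending on how the forcing is done, the error has small $L^1$ norm or reduced degree. The next two lemmas, proved in Sections 3 and 4, treat these two cases. Neither assumes any separation.

**Lemma 1.** Every $p\in\mathcal R$ satisfies $\|p\|_V\le C\big(\|p\|_1+sN^{-1/2}\|p\|_2\big)$.

**Lemma 2.** If $L\ge1$ and $p\in\mathcal R$ has degree at most $N-L$, then $\|p\|_V\le2\sqrt N\,\|p\|_2/L$.

The remaining three lemmas are proved in Sections 5, 6 and 7.

**Lemma 3.** For one atom the spectrum is as stated in Theorem 2(3). For any configuration, $|\lambda-\frac23|\le C/\beta$.

**Lemma 4.** The configurations described in Theorem 1(2) and 1(3) exist.

**Lemma 5.** There is an absolute constant $\beta_0$ such that, for $\beta\ge\beta_0$ and any signs, $\eta$ is well defined and
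$$N\|p_{\rm err}\|_W\le C\,\frac{s+\sqrt{s\log\beta}}{\beta}.$$

### 2.2 Arbitrary atoms

Let $p\in\mathcal R$ with $\|p\|_W=1$, and put $T=\tilde{\mathcal T}^*p$. The matrix
$$Y=T-P^\perp TP^\perp=PT+P^\perp TP$$
has rank at most $2s$ and Frobenius norm at most $1$. Its polynomial $p'=\mathcal TY=p-\mathcal A(T)$ lies in $\mathcal R$. By (2.1), $\|p'\|_1\le\sqrt{2s}$ and $\|p'\|_2\le\sqrt N$. Lemma 1 gives
$$\|p\|_V\le1+\|p'\|_V\le Cs .$$
With (2.2) and Lemma 4, this proves Theorem 1. ∎

### 2.3 Separated atoms

Let $\varepsilon=1-1/\beta>0$ and $L=\lceil\varepsilon N/8\rceil$. Let $J$ project onto the coordinates $L-1\le k\le N-L$, of which there are at least $N-\varepsilon N/4$. The large sieve (A.3) gives $U^*JU\succeq\frac34\varepsilon NI$ and $U^*U\preceq2NI$. Hence
$$Q=JU(U^*JU)^{-1}U^*$$
satisfies $\|Q\|\le2\varepsilon^{-1/2}$ and $U^*(I-Q)=0$.

Take $p$ and $T$ as in Section 2.2, and put $X_0=(I-Q)T(I-Q)^*$. Then $X_0=P^\perp X_0P^\perp$ and $\|X_0\|_F\le9/\varepsilon$. Every nonzero entry of
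$$T-X_0=QT+(I-Q)TQ^*$$
has its row or its column in $[L-1,N-L]$. So $p'=\mathcal T(T-X_0)\in\mathcal R$ has degree at most $N-L$, and $\|p'\|_2\le10\sqrt N/\varepsilon$. Lemma 2 gives
$$\|p\|_V\le\frac9\varepsilon+\frac{20N}{\varepsilon L}\le\frac{169}{\varepsilon^2}.$$
With Lemma 3, this proves Theorem 2. ∎

### 2.4 The Gram matrix

The polynomial $p_{\rm err}$ is real and belongs to $\mathcal R$. Thus $G$ is Hermitian, $G=P^\perp GP^\perp$ and $\mathcal TG=1-|\eta|^2$. For large $\beta$, Lemma 3 gives $\lambda\ge\frac12$, and Lemma 5 gives
$$\|NG-P^\perp\|_F\le\sqrt2\,N\|p_{\rm err}\|_W\le C\big(s/\beta+\sqrt{s/\beta}\big).$$
This is at most $\frac12$ when $\beta/s$ exceeds a suitable constant, which proves the first assertion of Theorem 3.

For the converse, let $M$ be the largest even integer not exceeding $s/2$. Take $N=sM+1$ and $\tau_j=j/s$, so that $\beta=M+1/s\ge s/3$ for large $s$. The polynomial
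$$\eta=\frac1{M+1}\sum_{|i|\le M/2}z^{si}$$
is a multiple of $\sum_jD_n(\theta-\tau_j)$ and satisfies the interpolation conditions, so it is the certificate. The top coefficient of $1-|\eta|^2$ then forces
$$|G_{N-1,0}|=(M+1)^{-2}.$$

Next, $X_{\rm corr}=\tilde{\mathcal A}^*(\mathcal A\tilde{\mathcal A}^*)^+p_{\rm err}$ has the form $P^\perp TP^\perp$ with $T$ Toeplitz and
$$\|T\|_F\le\lambda^{-1}\|p_{\rm err}\|_W\le\frac{Cs}{N\beta}\le CM^{-2}.$$
By (A.3), $P\preceq2\sum_je_je_j^*$, so $P_{kk}\le2s/N\le2/M$. Since $X_{\rm corr}=T-PT-P^\perp TP$,
$$|(X_{\rm corr})_{kk}|\le\|T\|_F\big(N^{-1/2}+2P_{kk}^{1/2}\big)\le CM^{-5/2}.$$
It follows that $|G_{kk}|\le\frac12M^{-2}+CM^{-5/2}<(M+1)^{-2}$ for large $s$ and every $k$. The principal minor of $G$ on $\{0,N-1\}$ is therefore negative. ∎

## 3 Proof of Lemma 1

We transport the problem to a model space (Section 3.1). We then show that the change of variables is close to the one with no atoms, outside a set of measure $O(s/N)$ (Section 3.2). This allows a direct estimate of the minimal Gram matrix (Section 3.3).

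Let $P_+$ be the projector of $L^2$ onto the Hardy space $H^2$. Put $P_-=I-P_+$ and $\mathcal H=P_+-P_-$. All functions below are rational and have no poles on the circle.

### 3.1 The model space

Let $m=N-s$. Let $\varphi$ be the orthonormal polynomial of degree $m-1$ for the weight $|h|^2$, and $\varphi^*=z^{m-1}\bar\varphi$ its reversal. We use two classical facts [17, §1.7]. The zeros of $\varphi$ lie in the open unit disc. Also, $\int r|h|^2=\int r|\varphi^*|^{-2}$ for every trigonometric polynomial $r$ of degree less than $m$ (the Bernstein–Szegő identity). Set
$$E=h\varphi^*,\qquad B=z\varphi/\varphi^*,\qquad K=H^2\ominus BH^2=\mathcal P_m/\varphi^* .$$
Then $B$ is a Blaschke product of degree $m$ with $B(0)=0$. We have $1\in K$ and $B\bar K=zK$. By the Bernstein–Szegő identity, $u\mapsto Eu$ is unitary from $K$ onto $V$. In particular $\|E\|_2=1$.

The products $u\bar v$ with $u,v\in K$ span a space of dimension $2m-1$ that contains $K+\bar K$, so it equals $K+\bar K$. Every $p\in\mathcal R$ can thus be written as
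$$p=|E|^2q,\qquad q\in K+\bar K .$$
Note that $Bq$ and $B\bar q$ lie in $zH^2$.

Although $E$ may be exponentially small on an arc, division by $|E|^2$ is stable in the following sense:
$$\|q\|_2^2\le\int|E|^2\big(|\mathcal Hp|^2+|\mathcal H\bar p|^2\big). \tag{3.1}$$

To prove this, write $\omega=|E|^2=1+\omega_++\bar\omega_+$ with $\omega_+\in zH^2$. For $u\in K$ we have $\langle\omega,u\rangle=\langle E,Eu\rangle=\langle1,u\rangle$. Hence $\omega_+\in BH^2$. It follows that $q\omega_+$, $\bar q\omega_+$ and $\bar u\omega_+$ lie in $zH^2$. In particular $\mathcal H(u\omega)=u(1+\omega_+-\bar\omega_+)$, and
$$\langle E\mathcal Hp,Eu\rangle=\langle q\omega,\mathcal H(u\omega)\rangle=\int q\bar u\big[(1+\bar\omega_+)^2-\omega_+^2\big]=\int q\bar u .$$
In the last step, $(q\bar\omega_+)\,\bar u(2+\bar\omega_+)$ has only negative frequencies and $(q\omega_+)(\bar u\omega_+)$ has only positive ones. Taking $u=P_+q$ gives $\|P_+q\|_2\le\|E\mathcal Hp\|_2$. The same bound for $\bar p$ controls $\|P_-q\|_2$, and (3.1) follows.

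### 3.2 Flatness

Let $\rho=|B'|/N$ on the circle. The squared moduli of an orthonormal basis of $K$ sum to $|B'|$. Hence
$$\omega\rho=\tfrac1N\|P^\perp\psi\|^2\in[0,1],\qquad\int\omega=1,\qquad\int\rho=\int\omega\rho=1-\frac sN .$$
Since $\sqrt\omega+\sqrt\rho\ge2(\omega\rho)^{1/4}\ge2\omega\rho$, expanding the squares gives
$$\big\|1-|E|\big\|_2^2+\big\|1-\sqrt\rho\big\|_2^2\le\frac{3s}N. \tag{3.2}$$

We draw three consequences. First, the set $\{|E|<\frac12\}$ has measure at most $12s/N$.

Second, $\|E\|_\infty^2\le Cs$. Indeed, by Bernstein's inequality $|E|\ge\frac12\|E\|_\infty$ on an arc of measure $1/(2\pi N)$. If $\|E\|_\infty\ge4$, this arc contributes at least $\|E\|_\infty^2/(32\pi N)$ to (3.2). Together with (3.1), these two facts give
$$\|q\|_2\le C\sqrt s\,\|p\|_2,\qquad\|q\|_1\le4\|p\|_1+\sqrt{12s/N}\,\|q\|_2. \tag{3.3}$$

Third, the first Taylor coefficients $B_j$ of $B$ are small. Define
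$$L=\max\big(1,\lfloor10^{-4}N/s\rfloor\big),\qquad b=\sum_{j=1}^{2L}B_jz^j,\qquad\delta=\sqrt L\,\|b\|_2 .$$
On the circle $zB'=N\rho B$. So $(1-j/N)B_j$ is the $j$th Fourier coefficient of
$$B(1-\rho)=2B(1-\sqrt\rho)-B(1-\sqrt\rho)^2 .$$
If $L\ge2$, then $2L\le N/2$. Bounding the first term in $L^2$ and the second in $L^1$ by (3.2), we get $\frac12\|b\|_2\le2\sqrt{3s/N}+\sqrt{2L}\cdot3s/N$. Therefore
$$\delta\le\tfrac1{10}\qquad\text{if }L\ge2. \tag{3.4}$$

### 3.3 The truncated operator

We now prove that
$$\|p\|_V\le3\big(\|q\|_1+L^{-1/2}\|q\|_2\big). \tag{3.5}$$

Transported to $K$, the minimal Gram matrix of $p$ is an operator $A=\sum_iu_iv_i^*$ with $\sum_iu_i\bar v_i=q$. The adjoint of the map $uv^*\mapsto u\bar v\in K+\bar K$ sends $\phi$ to the truncated Toeplitz operator $A_\phi w=P_K(\phi w)$, where $P_K$ projects onto $K$. By minimality, $A=A_\phi$ for some $\phi\in K+\bar K$, and
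$$\|p\|_V^2=\|A\|_F^2=\int q\bar\phi .$$
Write $\phi=f+\bar g$ with $f,g\in K$ and $g(0)=0$. Put $u=B\bar f$ and $v=B\bar g$. Both lie in $zH^2$, and $v\in K$ because $g(0)=0$.

For $w\in zH^2$, define the dual norms
$$D(w)^2=\sum_{j\ge1}\min(j,L)|w_j|^2,\qquad D_*(w)^2=\sum_{j\ge1}\frac{|w_j|^2}{\min(j,L)} .$$
Carleman's inequality (A.4) gives $D_*(w)\le\|w\|_1+L^{-1/2}\|w\|_2$. Hence
$$\|A\|_F^2=\langle u,B\bar q\rangle+\langle Bq,v\rangle\le\big(D(u)+D(v)\big)\big(\|q\|_1+L^{-1/2}\|q\|_2\big).$$
So (3.5) will follow from
$$D(u)^2+D(v)^2\le4\|A\|_F^2. \tag{3.6}$$

**Testing on low frequencies.** Let $b_k=\sum_{j\le k}B_jz^j$ and
$$\pi_k=P_Kz^k=z^k(1-B\bar b_k).$$
Since $BH^2$ is invariant under multiplication by $f$, we have $A_f\pi_k=P_K(fz^k)=BP_-(\bar uz^k)$. Thus
$$\sum_{k<L}\|A_f\pi_k\|^2=D(u)^2,\qquad\text{and likewise}\qquad\sum_{k<L}\|A_g\pi_k\|^2=D(v)^2 .$$
Also $A_fA_g\pi_k=A_gA_f\pi_k=P_K(fgz^k)$. Because $\int fg=0$,
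$$\sum_{k<L}\langle fgz^k,\pi_k\rangle=-\langle\Sigma f,v\rangle=-\langle F,v\rangle,\qquad\Sigma=\sum_{k<L}b_k,\quad F=P_K(\Sigma f).$$

Each of the sums $\sum_{k<L}\|A\pi_k\|^2$ and $\sum_{k<L}\|A^*\pi_k\|^2$ is at most $\|A\|_F^2$. Expand them using $A=A_f+A_g^*$, and drop the terms $\|A_g^*\pi_k\|^2$ and $\|A_f^*\pi_k\|^2$. This gives
$$2\|A\|_F^2\ge D(u)^2+D(v)^2-4|\langle F,v\rangle|. \tag{3.7}$$
If $L=1$, then $\Sigma=0$ and (3.6) follows. We now assume $L\ge2$.

**The cross term.** We have $\deg\Sigma<L$, $\Sigma(0)=0$ and $\|\Sigma\|_2\le L\|b\|_2=\sqrt L\,\delta$. Moreover
$$F=BP_-(\Sigma\bar u)=\Sigma f-BP_+(\Sigma\bar u).$$
The first expression and the Cauchy–Schwarz inequality give $\|F\|_2\le\|\Sigma\|_2D(u)$.

Split $u=u'+u''$, where $u'$ carries the frequencies $j\le L$. Then
$$\|u''\|_2\le L^{-1/2}D(u),\qquad\|P_-(w\bar u')\|_2\le\|w\|_2D(u)\quad(w\in H^2).$$
The second bound holds because this Hankel operator has squared Frobenius norm $\sum_{j\le L}j|u_j|^2$.

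We have $P_+(\Sigma\bar u)=P_+(\Sigma\bar u')$ and $f=P_+(B\bar u'')+P_+(B\bar u')$. Since $B-b\in z^{2L+1}H^2$, the function $F$ agrees modulo $z^{L+1}H^2$ with
$$\begin{aligned}F^\flat&=\Sigma P_+(B\bar u'')+\Sigma P_+(b\bar u')-bP_+(\Sigma\bar u')\\&=\Sigma P_+(B\bar u'')-\Sigma P_-(b\bar u')+bP_-(\Sigma\bar u').\end{aligned}$$
The first line shows that $F^\flat\in zH^2$. The second gives
$$\|F^\flat\|_1\le\|\Sigma\|_2\big(L^{-1/2}+2\|b\|_2\big)D(u)\le(\delta+2\delta^2)D(u).$$
We apply (A.4) to the first $L$ coefficients of $F$ and the $L^2$ bound to the others. By (3.4),
$$D_*(F)\le\|F^\flat\|_1+L^{-1/2}\|F\|_2\le(2\delta+2\delta^2)D(u)\le0.22\,D(u).$$
Hence $4|\langle F,v\rangle|\le0.44\,(D(u)^2+D(v)^2)$, and (3.7) gives (3.6).

### 3.4 Conclusion

Since $1/L\le Cs/N$, substituting (3.3) into (3.5) proves Lemma 1. ∎

**Remark (damped frequencies).** This section never used the location of the zeros of $h$. It also applies to Hankel Gram matrices $X=\sum_if_ig_i^T$ with $f_i,g_i\in V$, whose polynomial is $p=\sum_if_ig_i$. The map $v\mapsto\bar zB\bar v$ is an antiunitary involution of $K$. So $p=\bar zBE^2q$ with $q\in K+\bar K$, and the minimal norm of $X$ equals $\||E|^2q\|_V$. Since $|p|=|E|^2|q|$, Lemma 1 holds unchanged. The argument of Section 2.2 then gives $\lambda\ge c/s^2$ for square Hankel matrices with arbitrary complex nodes.

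## 4 Proof of Lemma 2

Assume $p\ne0$, so that $N-L\ge s$. For each size $\nu$ with $N-L<\nu\le N$, the polynomial $p$ belongs to the space $\mathcal R$ of size $\nu$. We apply Section 3.1 at that size, with objects $\varphi_\nu,E_\nu,B_\nu,K_\nu,q_\nu$.

The polynomials $\Phi_\nu=h\varphi_\nu=E_\nu\bar zB_\nu$ are orthonormal in $V$, and $|\Phi_\nu|=|E_\nu|$ on the circle. Hence
$$\sum_\nu|E_\nu|^2\le\|\psi\|^2=N .$$
Put $f_\nu=\Phi_\nu\overline{P_+q_\nu}$ and $g_\nu=\Phi_\nu P_-q_\nu$. Since $\bar zB_\nu\bar K_\nu=K_\nu$, both lie in $V$, and
$$p=\Phi_\nu\bar f_\nu+g_\nu\bar\Phi_\nu,\qquad\|f_\nu\|^2+\|g_\nu\|^2=\|q_\nu\|_2^2 .$$
Thus $X=\frac1L\sum_\nu(\Phi_\nu f_\nu^*+g_\nu\Phi_\nu^*)$ is a Gram matrix of $p$ with $X=P^\perp XP^\perp$. By orthonormality and (3.1),
$$\|X\|_F^2\le\frac2{L^2}\sum_\nu\|q_\nu\|_2^2\le\frac{2N}{L^2}\big(\|\mathcal Hp\|_2^2+\|\mathcal H\bar p\|_2^2\big)=\frac{4N}{L^2}\|p\|_2^2 .\qquad∎$$

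## 5 Proof of Lemma 3

We first record a formula for diagonal sums. Let $g_j=(\zeta_j^k\gamma_j(k))_{0\le k<N}$ with $\sum_k\gamma_j(k)=0$, and put $\Gamma_j(l)=\sum_{k<l}\gamma_j(k)$. For $0\le l<N$, the entries of $g_je_j^*$ at lag $l$ sum to $-N^{-1/2}\zeta_j^l\Gamma_j(l)$. For $1\le l<N$, those at lag $l-N$ sum to $N^{-1/2}\zeta_j^{l-N}\Gamma_j(l)$. Therefore
$$\Big\|\Pi\sum_jg_je_j^*\Big\|_F^2=\frac1N\sum_{l=1}^{N-1}\bigg[\frac{|\sum_j\zeta_j^l\Gamma_j(l)|^2}{N-l}+\frac{|\sum_j\zeta_j^{l-N}\Gamma_j(l)|^2}{l}\bigg]. \tag{5.1}$$

### 5.1 One atom

By rotation we may take $z_1=1$, and we write $e=e_1$. Define $RT=Te$ on Toeplitz matrices. Transposing a Toeplitz matrix reverses its rows and columns, so $\|T^*e\|=\|Te\|$. Hence
$$\|T\|_F^2-\|P^\perp TP^\perp\|_F^2=2\|Te\|^2-|e^*Te|^2 .$$
This shows that $I-\mathcal A\tilde{\mathcal A}^*$ is unitarily equivalent to $R^*(2I-ee^*)R$. We have $R^*g=\Pi(ge^*)$ and $RR^*e=e$. For $\gamma\perp e$, formula (5.1) reads
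$$\|R^*\gamma\|_F^2=\sum_{l=1}^{N-1}\frac{|\Gamma(l)|^2}{l(N-l)} .$$

Consider the operator
$$\mathcal L\Gamma(l)=-l(N-l)\big(\Gamma(l+1)-2\Gamma(l)+\Gamma(l-1)\big)$$
on functions on $\{0,\dots,N\}$ that vanish at both ends. It is self-adjoint for the weight $1/(l(N-l))$, with quadratic form $\sum_k|\gamma(k)|^2$. It maps a polynomial of degree $k+1$ vanishing at $0$ and $N$ to another one, and multiplies the leading coefficient by $k(k+1)$. Its eigenvalues are therefore $k(k+1)$ for $1\le k\le N-1$.

On $e^\perp$, the eigenvalues of $RR^*$ are thus $1/(k(k+1))$. The nonzero eigenvalues of $R^*(2I-ee^*)R$ are $1$ and $2/(k(k+1))$ for $1\le k\le N-1$. The whole space has dimension $2N-1$, so the spectrum is as stated.

The first two eigenfunctions of $\mathcal L$ are $l(N-l)$ and $l(N-l)(N-2l)$. Orthogonality to the first means $\sum_l\Gamma(l)=0$. So
$$\sum_{l=1}^{N-1}\frac{|\Gamma(l)|^2}{l(N-l)}\le\frac16\sum_k|\gamma(k)|^2\qquad\text{if }\sum_k\gamma(k)=\sum_kk\gamma(k)=0. \tag{5.2}$$
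The second eigenfunction gives the Toeplitz eigenvector for the eigenvalue $\frac23$. Its entry at lag $l$ is
$$t(l)=|l|(2|l|-N)/N^2. \tag{5.3}$$

### 5.2 Several atoms

We may assume that $\beta$, and hence $N$, is large.

**Lower bound.** Let $p\in\mathcal R$, $T=\tilde{\mathcal T}^*p$ and $g_j=Te_j=(\zeta_j^k\gamma_j(k))_k$. On the diagonal of lag $l$, the mean row index is $(N-1+l)/2$. Since $p$ has a double zero at $z_j$,
$$\sqrt N\sum_k\gamma_j(k)=\sum_lp_lz_j^l=0,\qquad\sqrt N\sum_kk\gamma_j(k)=\sum_l\frac{N-1+l}2\,p_lz_j^l=0 .$$
So (5.1) applies, and (5.2) holds for each $j$.

View $\gamma(k)$ and $\Gamma(l)$ as vectors in $\mathbb C^s$. Let $a(l)=\Gamma(l)/\sqrt l$ for $1\le l\le N$, and $a(l)=0$ otherwise. With $M_l=\frac1l\sum_{k<l}\|\gamma(k)\|$, we have for $1\le l\le N$
$$\|a(l)\|+\|a(l-1)\|\le3\sqrt l\,M_l,\qquad\|a(l)-a(l-1)\|\le\frac{\|\gamma(l-1)\|+2M_l}{\sqrt l}.$$
Hardy's inequality gives $\sum_lM_l^2\le4\sum_k\|\gamma(k)\|^2$. By (A.2), the terms that couple distinct atoms in the second part of (5.1) contribute at most $C\beta^{-1}\sum_j\|g_j\|^2$. The reflection $l\mapsto N-l$ gives the same bound for the first part. With (5.2),
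$$\Big\|\Pi\sum_jg_je_j^*\Big\|_F^2\le\Big(\frac16+\frac C\beta\Big)\sum_j\|g_j\|^2 .$$
Since $\sum_j\|g_j\|^2=\langle T,\Pi\sum_jg_je_j^*\rangle$, it follows that $\sum_j\|Te_j\|^2\le(\frac16+\frac C\beta)\|T\|_F^2$. The same holds for $T^*$.

Finally, (A.3) gives $P\preceq(1-1/\beta)^{-1}\sum_je_je_j^*$. Hence
$$\|P^\perp TP^\perp\|_F^2\ge\|T\|_F^2-\|PT\|_F^2-\|TP\|_F^2\ge\Big(\frac23-\frac C\beta\Big)\|T\|_F^2 .$$

**Upper bound.** Let $T_0$ have entries $\zeta_1^lt(l)$, with $t$ as in (5.3). Adding atoms shrinks $V$, so $\|P^\perp T_0P^\perp\|_F^2\le\frac23\|T_0\|_F^2$. Let $Z\in\mathcal N$ have entries $\sum_j\zeta_j^l(x_j+y_jl/N)$. For $|l|<N$ put
$$a_j(l)=\sqrt{N-|l|}\,\big(\mathbf 1_{j=1}t(l)-x_j-y_jl/N\big),$$
and put $a_j(l)=0$ otherwise. Then $\|T_0-Z\|_F^2=\sum_l|\sum_j\zeta_j^la_j(l)|^2$.

Let $\Lambda=1+\|x\|^2+\|y\|^2$. The functions $t$, $1$, $l/N$ are orthogonal for the weight $N-|l|$. So $\sum_l\|a(l)\|^2$ is at least $\|T_0\|_F^2$, and also at least $cN^2\Lambda$. The maximum and the total variation of $a$ are at most $C\sqrt{N\Lambda}$, so the error in (A.2) is at most $CN\Lambda/\Delta$. Therefore
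$$\|T_0-Z\|_F^2\ge(1-C/\beta)\sum_l\|a(l)\|^2\ge(1-C/\beta)\|T_0\|_F^2 .$$
By (2.2), $\lambda\le\frac23+C/\beta$. ∎

## 6 Proof of Lemma 4

### 6.1 The case $N=s+2$

The gap is defined for any monic $h$ of degree $s$ through $V=h\mathcal P_{N-s}$. It is always the $(2s+1)$th smallest eigenvalue, so it is continuous in $h$. We may therefore use repeated atoms and split them afterwards.

Let $s=4(a-1)$ and $h=(1+z^2+\dots+z^{2a-2})^2$, so that $\|h\|_2^2\ge ca^3$. The space $V$ has the orthogonal basis $h,zh$. Any Gram matrix on $V$ of $p=(z-\bar z)|h|^2$ must contain the term $(zh)h^*$ with coefficient one. Hence $\|p\|_V\ge\|h\|_2^2$.

On the other hand,
$$z^{N-1}p=(z^{2a}-1)(1+z^2+\dots+z^{2a-2})^3 .$$
The coefficient of $p$ on a diagonal of length $w$ has modulus at most $2w^2$. So $\|p\|_W^2\le8\sum_{w\le N}w^3\le Ca^4$, and $\lambda\le C/s^2$.

### 6.2 Arbitrary $N$

In this subsection constants depend on $k$. Let $M=\lfloor s/2\rfloor$, and choose an odd integer $d\asymp M^{(2k+1)/(2k+2)}$. For large $s$ we have $(2k+2)d\le M/2$. Put $\xi=e^{i\pi d/N}$, and let $\Omega$ be the set of $N$th roots of unity. Even powers of $\xi$ lie in $\Omega$, while odd powers satisfy $z^N=-1$. Define
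$$H=\{\xi^2,\xi^4,\dots,\xi^{4k+4}\},\qquad O=\{\xi^3,\xi^5,\dots,\xi^{2k+1}\},$$
with $O$ empty if $k=0$. The atoms are
$$S=O\cup\big(\{e^{2\pi ij/N}:|j|\le M\}\setminus H\big).$$
There are $2M-k-1\le s$ of them. The mutual distances in $\{\xi\}\cup H\cup O$ are all comparable to $d/N$.

**A polynomial with small Toeplitz Gram matrix.** Let $r(z)=\prod_{x\in O}(z-x)$, and consider
$$\chi(z)=c_0\,\frac{r(z)^2}{\prod_{w\in H}(z-w)}=\sum_{w\in H}\frac{c_w}{z-w},$$
with $c_0$ chosen so that $|\chi(\xi)|=N/d$. Then $|c_w|\le C$. Also $\sum_wc_w=0$, because $\chi=O(z^{-2})$ at infinity. The trigonometric polynomial
$$p=z^{1-N}(z^N-1)^2\chi$$
has degree less than $N$ and double zeros on $S$. So $p\in\mathcal R$, and $|p(\xi)|=4N/d$.

We have $(z^N-1)\chi=\sum_{l<N}\mu_lz^l$ with $\mu_l=\sum_wc_ww^{-l-1}$. Using $\sum_wc_w=0$ and $w^N=1$,
$$|\mu_l|\le C\min\big(1,\ (l+1)d/N,\ (N-1-l)d/N\big).$$
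Up to sign, $\mu_l$ is the coefficient of $p$ on a diagonal of length $l+1$ and on one of length $N-1-l$. Therefore
$$\|p\|_W^2\le C\sum_{j=1}^N\frac{\min(1,jd/N)^2}j\le C\log s .$$

**Its Gram matrices on $V$ are large.** Let $f\in V$ have norm one, so that $\sum_{w\in\Omega}|f(w)|^2=N$. Lagrange interpolation of the polynomial $f/r$ on $\Omega$ gives
$$f(\xi)=\frac{\xi^N-1}N\sum_{w\in\Omega\setminus S}\frac{r(\xi)\,wf(w)}{r(w)(\xi-w)} .$$
Apply the Cauchy–Schwarz inequality, and separate $H$ from the points $e^{2\pi ij/N}$ with $M<|j|\le N/2$. The latter are at distance at least $c|j|/N$ from $\{\xi\}\cup O$. We obtain
$$\|P^\perp\psi(\xi)\|^2\le CN\Big(\frac1{d^2}+\sum_{j>M}\frac{d^{2k}}{j^{2k+2}}\Big)\le\frac{CN}{d^2}.$$
Since $|p(\xi)|\le\|P^\perp\psi(\xi)\|^2\|p\|_V$, it follows that $\|p\|_V\ge cd$. By (2.2),
$$\lambda\le Cd^{-2}\log s\le Cs^{-2+1/(k+1)}\log s .\qquad∎$$

## 7 Proof of Lemma 5

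Let $e_j'$ be the unit vector proportional to $((k-n)\zeta_j^k)_k$, and put $\Psi=[e_1,\dots,e_s,e_1',\dots,e_s']$. Applying (A.2) to a function $a(l)$ that is affine on $[0,N-1]$ gives $\|\Psi^*\Psi-I\|\le C/\beta$.

Let $x$ be the coefficient vector of $z^n\eta$, and put $\omega_j=z_j^n\sigma_j$. The vector $x$ lies in the range of $\Psi$, and the interpolation conditions read $\sqrt N\,\Psi^*x=(\omega,0)$. For large $\beta$ they have a unique solution. With $y=\sum_j\omega_je_j$, it satisfies $\|\sqrt Nx-y\|\le C\sqrt s/\beta$. Therefore
$$\|Nxx^*-yy^*\|_F\le\frac{Cs}\beta,\qquad\Big\|P-\sum_je_je_j^*\Big\|_F\le\frac{\sqrt s}\beta,$$
where the second bound comes from (A.3). Since $Np_{\rm err}=\mathcal T(P-Nxx^*)$, it remains to bound $\|\Pi Y\|_F$ for the Hermitian matrix
$$Y=yy^*-\sum_je_je_j^*=\sum_{j\ne k}\omega_j\bar\omega_k\,e_je_k^* .$$
We split its diagonals according to their length, at $w_0=\lceil1/\Delta\rceil$.

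Diagonals of length at most $w_0$ lie in two $w_0\times w_0$ corner blocks. By (A.3), any $w_0$ consecutive coordinates of $y$ have squared norm at most $3s/\beta$. Each corner block of $Y$ therefore has Frobenius norm at most $3s/\beta+sw_0/N\le5s/\beta$.

For the longer diagonals, the sum of the entries of $Y$ at lag $l\ge0$ is
$$Y_l=\frac1N\sum_{j\ne k}\omega_j\bar\omega_k\,\frac{\zeta_j^l-\zeta_j^N\bar\zeta_k^N\zeta_k^l}{1-\zeta_j\bar\zeta_k}=\sum_j\kappa_j\zeta_j^l .$$
The vector $\kappa$ does not depend on $l$, and $\|\kappa\|\le\sqrt s/\beta$ by (A.1). By (A.3), each range $2^iw_0<N-l\le2^{i+1}w_0$ contributes at most $2\|\kappa\|^2$ to $\sum_l|Y_l|^2/(N-l)$. There are at most $1+\log_2\beta$ such ranges. Altogether,
$$\|\Pi Y\|_F^2\le C\,\frac{s^2+s\log\beta}{\beta^2}.\qquad∎$$

## A Auxiliary inequalities

Montgomery and Vaughan [15] proved that, for points $\tau_j$ that are $\Delta$-separated modulo one, the matrix with zero diagonal and entries $1/\sin\pi(\tau_j-\tau_k)$ has norm at most $1/\Delta$. Equivalently,
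$$\bigg|\sum_{j\ne k}\frac{x_j\bar y_k}{1-\zeta_j\bar\zeta_k}\bigg|\le\frac{\|x\|\,\|y\|}{2\Delta}. \tag{A.1}$$

For a finitely supported sequence $a:\mathbb Z\to\mathbb C^s$, this implies
$$\bigg|\sum_l\Big|\sum_j\zeta_j^la_j(l)\Big|^2-\sum_l\|a(l)\|^2\bigg|\le\frac1{2\Delta}\sum_l\|a(l)-a(l-1)\|\big(\|a(l)\|+\|a(l-1)\|\big). \tag{A.2}$$
Indeed, for $j\ne k$ put $w=\zeta_j\bar\zeta_k$ and $u(l)=a_j(l)\overline{a_k(l)}$. Summation by parts gives
$$\sum_lw^lu(l)=\frac1{1-w}\sum_lw^l\big(u(l)-u(l-1)\big).$$
Expand the difference by the product rule, and apply (A.1) twice for each $l$.

Taking $a$ constant on an interval $I$ of integers gives the large sieve:
$$\bigg|\sum_{l\in I}\Big|\sum_jx_j\zeta_j^l\Big|^2-|I|\,\|x\|^2\bigg|\le\frac{\|x\|^2}\Delta. \tag{A.3}$$

Finally, Carleman's inequality [4, 18] states that every $w=\sum_{j\ge1}w_jz^j$ in the Hardy space $H^1$ satisfies
$$\sum_{j\ge1}\frac{|w_j|^2}j\le\|w\|_1^2. \tag{A.4}$$
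Hardy's inequality, used in Section 5.2, is in [13, Theorem 326].
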